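# Tight Generalization Bounds for Similarity Learning with Arbitrary Reasonable Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLLC algorithm of Bellet, Habrard and Sebban learns a bilinear similarity from a labeled sample and a set of "reasonable points". Its generalization guarantee rests on uniform stability. Even with the optimal stability inequalities now available, that guarantee becomes vacuous when regularization is weak or reasonable points are few, and it restricts how these points are selected. In this paper, we determine the worst-case generalization gap of SLLC, up to an absolute constant, as a joint function of the sample size, the confidence, the regularization, the norm of the learned predictor and its training loss. Our bound (i) holds simultaneously for all sets of reasonable points and all hyperparameters, (ii) pays for weak regularization only in proportion to the training loss, and (iii) involves neither the dimension nor a logarithm of the sample size. The proof controls the hinge loss of the soft-margin support vector machine along its whole regularization path. An explicit construction gives the matching lower bound.

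## 1. Introduction

A learned similarity function is useful for classification only if it remains good on new data. Balcan et al. (2008) made this precise by asking that a typical example be more similar, on average and by a margin $\gamma$, to reasonable points of its own class than to those of the other class. Bellet et al. (2012) turned this criterion into a convex program, SLLC, with a regularization parameter $\beta$. Their main theorem compares the true goodness $\epsilon$ of the learned similarity with its empirical goodness $\epsilon_T$ on $n$ examples. If a fraction $\hat\tau$ of the examples are reasonable, then with probability $1-e^{-t}$,

$$\epsilon-\epsilon_T=O\left(\Big(\frac1{\beta\gamma^2}+\frac1{\hat\tau\gamma}\Big)\sqrt{\frac tn}\right).$$

Recent work on stability improves the factor $\sqrt{t/n}$ in this term to $t/n$, at the cost of a separate sampling term. It leaves the coefficient unchanged. This matters, since the experiments of Bellet et al. use values of $\beta$ between $10^{-7}$ and $10^{-2}$.

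In this paper, we prove the following bound. SLLC induces a linear predictor $w$, whose norm is at most $1/\gamma$ in the original setting. For any $\rho\ge1$, with probability $1-e^{-t}$, every output with $\|w\|\le\rho$ satisfies

$$\epsilon-\epsilon_T=O\left(\min\Big\{\frac{\rho^2}{n}+\frac{\epsilon_T}{\beta\gamma^2n},\ \frac{\rho}{\sqrt n}\Big\}+\sqrt{\frac{\rho\,\epsilon_T\,t}{n}}+\frac{\rho\,t}{n}\right).$$

The reasonable points, $\beta$ and $\gamma$ may all be chosen after seeing the data. The parameter $\hat\tau$ has disappeared, and $1/(\beta\gamma^2)$ is multiplied by the training loss instead of the confidence parameter. We also show that every term is necessary.

Section 2 describes SLLC and the known bounds. Section 3 reduces SLLC to a support vector machine (SVM) with a data-dependent penalty. Section 4 proves the upper bound, and Section 5 the lower bound.

## 2. Notations and Related Work

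Examples $z=(x,\ell)$ follow a distribution $P$ on $\mathbb R^d\times\{-1,1\}$, with Euclidean norm $\|x\|\le1$. The sample $T=(z_1,\dots,z_n)$ is i.i.d. We write $[c]_+=\max(0,c)$ and $\|\cdot\|_{\mathcal F}$ for the Frobenius norm. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. Throughout, $t\ge1$.

### 2.1. Similarity Learning for Linear Classification

Let $K_A(x,x')=x^TAx'$. For a nonempty finite set $R$ of labeled reasonable points in the unit ball and a margin $\gamma>0$, define

$$V(A,z,R)=\Big[1-\frac{\ell}{\gamma|R|}\sum_{(x_k,\ell_k)\in R}\ell_kK_A(x,x_k)\Big]_+ .$$

The empirical goodness is $\epsilon_T=\frac1n\sum_iV(A,z_i,R)$ and the true goodness is $\epsilon=\mathbb E_zV(A,z,R)$. Given $\beta>0$, SLLC solves

$$\min_{\|A\|_{\mathcal F}\le M}\ \epsilon_T+\beta\|A\|_{\mathcal F}^2 .$$

Bellet et al. require $\|A\|_{\mathcal F}\le1$ but display the unconstrained program. We allow any $M\in(0,\infty]$, which covers both readings.

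Their analysis takes $R\subseteq T$ with $|R|=\hat\tau n$, and assumes that replacing one example changes at most one element of $R$. It yields uniform stability $\kappa/n$, where $\kappa=\frac1{\beta\gamma^2}+\frac2{\hat\tau\gamma}$.

**Theorem 1 (Bellet et al., 2012, Theorem 3)** *With probability at least $1-e^{-t}$,*
$$\epsilon\le\epsilon_T+\frac\kappa n+(2\kappa+1)\sqrt{\frac t{2n}}.$$

This statement treats $V$ as rescaled to $[0,1]$. Without rescaling, the additive $1$ becomes $1+1/\gamma$, which does not change the order. We never rescale $V$.

### 2.2. Subsequent and Related Bounds

The tail behavior of uniformly stable algorithms was sharpened by Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026a) removed the last logarithm, and Dewasurendra (2026) proved a matching lower bound. The strongest form we know is due to Nguyen-Cung & Nguyen (2026b), and its sampling term involves the population variance of the loss. For $M=1$ and $\gamma\le1$, that variance is at most $2\epsilon/\gamma$, and the stability constant above gives

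$$\epsilon-\epsilon_T\lesssim\Big(\frac1{\beta\gamma^2}+\frac1{\hat\tau\gamma}\Big)\frac tn+\sqrt{\frac{\epsilon_T\,t}{\gamma n}}. \tag{1}$$

A term of the same type, the confidence parameter divided by $n$ times the regularization parameter, appears in the fast rates of Sridharan et al. (2008).

Guo & Ying (2014) used Rademacher complexity to obtain rates $n^{-1/2}$ for a variant of SLLC with general matrix norms. Uniform convergence benefits from a small training loss when the loss is smooth (Srebro et al., 2010). For the hinge loss over a ball of radius $\rho$, it cannot go below $\rho/\sqrt n$, even at zero training loss (see Section 5).

Two results on SVMs are closest to ours. The leave-one-out analysis of Zhang (2003) controls the hinge loss through the dual variables, in expectation and for a fixed penalty. Hanneke & Kontorovich (2026) proved a logarithm-free high-probability bound on the classification error of the hard-margin SVM on separable samples. They count "deletion sets" by an induction that trades entropy against variance, and then apply a ghost-sample identity. We borrow both devices in Lemmas 2 and 3. Our count differs in that it allows margin violations and varying penalties, and depends on the truncated squares of the dual variables. The last feature lets us sum over all levels of the hinge loss without losing a logarithm.

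## 3. The Structure of SLLC Solutions

Write $u=\ell x$, $r_w(u)=1-\langle w,u\rangle$ and $h_w=[r_w]_+$. To an output $A$ of SLLC we associate

$$\mu=\frac1{|R|}\sum_{(x_k,\ell_k)\in R}\ell_kx_k,\qquad w=\frac{A\mu}{\gamma},\qquad \lambda=\frac{\beta\gamma^2}{\|\mu\|^2}\ \ge\ \beta\gamma^2 .$$

Then $V(A,z,R)=h_w(u)$. Comparing $A$ with the zero matrix shows that

$$\epsilon_T\le1,\qquad\|w\|\le\min\{M,\beta^{-1/2}\}/\gamma. \tag{2}$$

If $\mu=0$, then $\epsilon=\epsilon_T=1$ and there is nothing to prove. We assume $\mu\ne0$ from now on.

**Definition 1** *A triple $(w,a,C)$ with $C>0$ is a solution on a finite family of points $(u_i)$ if*
$$w=\sum_ia_iu_i,\qquad0\le a_i\le C,\qquad a_i\,r_w(u_i)=C\,h_w(u_i)\quad\text{for all }i.$$

These are the optimality conditions for minimizing $\frac12\|w\|^2+C\sum_ih_w(u_i)$.

**Lemma 1** *The output of SLLC is $A=\gamma w\mu^T/\|\mu\|^2$, and $w$ belongs to a solution on $T$ with $C\le1/(2\lambda n)$. Moreover, every solution satisfies, for all $i$ and $w'$:*

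*P1:* $\sum_ia_i=\|w\|^2+C\sum_ih_w(u_i)$,

*P2:* $a_i\langle u_i,w-w'\rangle\le C\,(h_{w'}(u_i)-h_w(u_i))$,

*P3:* $a_i\langle u_i,w-w'\rangle\le a_i|r_{w'}(u_i)|$.

**Proof** Among matrices with $A\mu=\gamma w$, the stated one is the unique matrix of least Frobenius norm, and this norm is $\gamma\|w\|/\|\mu\|$. Hence $w$ minimizes $\frac1n\sum_ih_w(u_i)+\lambda\|w\|^2$ subject to $\|w\|\le M\|\mu\|/\gamma$. The Lagrange multiplier of the constraint replaces $\lambda$ by some $\lambda'\ge\lambda$, so $w$ belongs to a solution with $C=1/(2\lambda'n)$.

For P1, sum the identities $a_i=a_i\langle w,u_i\rangle+a_ir_w(u_i)$. For P2 and P3, the left side equals $a_ir_{w'}(u_i)-Ch_w(u_i)$. □

The reasonable points therefore affect the predictor only through the scalar $C$. To handle every choice of $R$, it suffices to handle all solutions on $T$ at once.

## 4. Theoretical Analysis

Our main result is Theorem 3. We first bound a true loss by a constant multiple of its empirical value (Section 4.2). We then apply this bound to the remainder of a linearization of the hinge loss, which restores the coefficient one in front of $\epsilon_T$ (Section 4.3).

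### 4.1. Concentration

For the analysis only, each example carries an independent mark $\xi$, uniform on $(0,1)$, and we now write $z=(u,\xi)$. For a function $f$ of $z$, let

$$S[f]=\sum_{i=1}^nf(z_i),\qquad\bar S[f]=n\,\mathbb Ef(z),\qquad\Gamma[f]=\bar S[f]-S[f].$$

**Theorem 2 (Talagrand, 1996; Bousquet, 2002)** *Let $\mathcal G$ be a class of functions, separable for the supremum norm, with $|g|\le b$ and $\bar S[g^2]\le\nu$ for all $g\in\mathcal G$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_{g\in\mathcal G}|\Gamma[g]|\lesssim\mathbb E\sup_{g\in\mathcal G}|\Gamma[g]|+\sqrt{\nu x}+bx.$$

For a single function the expectation is at most $\sqrt\nu$ and can be dropped.

### 4.2. A Multiplicative Bound along the Regularization Path

The first lemma is deterministic.

**Lemma 2** *Fix points $u_1,\dots,u_N$ in the unit ball, signs $\sigma_i\in\{-1,1\}$, a level $\eta>0$, integers $k,q\ge1$, and an interval $I$ of length at most $\eta^2/8$. Let $\mathcal B$ be the family of $q$-element sets $B\subseteq\{1,\dots,N\}$ for which some solution $(w,a,C)$ on $(u_i)_{i\notin B}$ satisfies $\|w\|^2\in I$,*
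$$\sigma_ir_w(u_i)>\eta\quad\text{for all }i\in B,$$
*and*
$$\#\{i\notin B:\sigma_ir_w(u_i)>\eta/2\}+\sum_{i\notin B}\min\{1,a_i^2/\eta^2\}\le k. \tag{3}$$
*Then $|\mathcal B|\le4^{k+q}\exp(137\sqrt{kq})$.*

**Proof** Choose one such solution for each $B$, and set $a_i=0$ for $i\in B$. Primes denote the solution attached to $B'$.

*Step 1: separating the solutions.* If $\|w-w'\|\le\eta/2$, then every $i\in B'$ satisfies $\sigma_ir_w(u_i)>\eta/2$. At most $k+q$ indices have this property, so for a given $B$ there are at most $2^{k+q}$ such sets $B'$. Greedy selection gives a subfamily of size at least $2^{-k-q}|\mathcal B|$ whose vectors $w$ are pairwise more than $\eta/2$ apart.

*Step 2: removing heavy indices.* Call $i\notin B$ heavy for $B$ if $\sigma_ir_w(u_i)>\eta/2$ or $a_i>\eta$. By (3), at most $k$ indices are heavy for $B$. As in the classical proofs of set-pair inequalities, draw a uniformly random set $J\subseteq\{1,\dots,N\}$. With probability at least $2^{-k-q}$, it contains $B$ and no index that is heavy for $B$. Hence there are a set $J$ and a separated subfamily $\mathcal B_0$, with $|\mathcal B_0|\ge4^{-k-q}|\mathcal B|$, such that each $B\in\mathcal B_0$ satisfies

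$$B\subseteq J,\qquad\sigma_ir_w(u_i)\le\eta/2\ \ (i\in J\setminus B),\qquad\sum_{i\in J}a_i^2\le k\eta^2. \tag{4}$$

*Step 3: comparing two solutions.* We claim that for $B,B'\in\mathcal B_0$,

$$\tfrac14\|w-w'\|^2\le\sum_{i\in B'}a_i|r_{w'}(u_i)|+\sum_{i\in B}a_i'|r_w(u_i)|. \tag{5}$$

Let $B\ne B'$. The claim is symmetric, so we may assume
$$\sum_{i\notin B\cup B'}h_{w'}(u_i)\le\sum_{i\notin B\cup B'}h_w(u_i).$$
Expand $\langle w,w-w'\rangle=\sum_{i\notin B}a_i\langle u_i,w-w'\rangle$. By P2, the indices outside $B\cup B'$ contribute at most zero in total. By P3, the others contribute at most $\sum_{i\in B'}a_i|r_{w'}(u_i)|$. On the other hand, $\big|\|w\|^2-\|w'\|^2\big|\le\eta^2/8\le\frac12\|w-w'\|^2$, so
$$\langle w,w-w'\rangle=\tfrac12\|w-w'\|^2+\tfrac12(\|w\|^2-\|w'\|^2)\ge\tfrac14\|w-w'\|^2 .$$
This proves (5). No relation between $C$ and $C'$ was needed.

*Step 4: finding an informative index.* Let $\mathcal H\subseteq\mathcal B_0$ be nonempty, let $B$ be uniform on $\mathcal H$, and put $v=v(\mathcal H)=\eta^{-2}\,\mathbb E\|w-\mathbb Ew\|^2$. Suppose $|\mathcal H|\ge2$, so that $v>0$. Let $p_i=\Pr(i\in B)$. When $0<p_i<1$, which implies $i\in J$, set
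$$m_i=\eta^{-1}\,\mathbb E\big[|r_w(u_i)|\ \big|\ i\in B\big]\ge1,\qquad g_i=p_i(1-p_i)m_i^2 .$$

Average (5) over independent $B$ and $B'$. Indices with $p_i\in\{0,1\}$ contribute nothing. Since $a_i$ vanishes when $i\in B$, we have $\mathbb Ea_i\le\sqrt{(1-p_i)\mathbb Ea_i^2}$. The Cauchy–Schwarz inequality, (4) and $\sum_ip_i=q$ give

$$v\le\frac4\eta\sum_{i:\,0<p_i<1}(\mathbb Ea_i)\,p_im_i\le4\sqrt k\Big(\sum_{i:\,0<p_i<1}p_ig_i\Big)^{1/2}\le4\sqrt{kq\max_ig_i}.$$

Fix an index $i$ attaining the maximum, and write $p,m,g$ for its values. Then $g\ge v^2/(16kq)$.

Split $\mathcal H$ into $\mathcal H_1$, where $i\in B$, and $\mathcal H_0$, where $i\notin B$. The mean of $\sigma_ir_w(u_i)/\eta$ equals $m$ on $\mathcal H_1$, and by (4) it is at most $1/2$ on $\mathcal H_0$. The two conditional means of $w/\eta$ are therefore at least $m/2$ apart. By the law of total variance,

$$p\,v(\mathcal H_1)+(1-p)\,v(\mathcal H_0)\le v-g/4. \tag{6}$$

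*Step 5: entropy induction.* Define
$$\Phi(v)=4\int_0^v\ln\Big(1+\frac{16e^2kq}{y^2}\Big)dy .$$
This function is increasing and concave. Since $\int_0^\infty\ln(1+c^2/y^2)\,dy=\pi c$, it is bounded by $16\pi e\sqrt{kq}\le137\sqrt{kq}$.

Let $H(p)$ be the binary entropy in nats. Adding the inequality $\frac{\ln(1/p)}{1-p}\le1+\ln\frac1p$ to its analogue for $1-p$ gives $H(p)\le p(1-p)\ln\frac{e^2}{p(1-p)}$. Since $m^2\ge1$, Bernoulli's inequality then yields

$$H(p)\le\frac g{m^2}\ln\frac{e^2m^2}g\le g\ln\Big(1+\frac{e^2}g\Big)\le\frac g4\,\Phi'(v). \tag{7}$$

We prove $\ln|\mathcal H|\le\Phi(v(\mathcal H))$ by induction on $|\mathcal H|$. This is clear for a single set. Otherwise, the induction hypothesis, concavity, (6) and (7) give
$$\ln|\mathcal H|=H(p)+p\ln|\mathcal H_1|+(1-p)\ln|\mathcal H_0|\le H(p)+\Phi(v-g/4)\le\Phi(v).$$
Taking $\mathcal H=\mathcal B_0$ completes the proof. □

For the next two lemmas, fix a measurable function $\sigma(z)\in\{-1,1\}$ and write $D_w(z)=[\sigma(z)r_w(u)]_+$. The choice $\sigma\equiv1$ gives the hinge loss.

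**Lemma 3** *Let $\rho,\eta>0$ and $x\ge1$. With probability at least $1-e^{-x}$, every solution on $T$ with $\|w\|\le\rho$ satisfies*
$$n\Pr_z(D_w>\eta)\lesssim\#\{i:D_w(z_i)>\eta/2\}+\sum_i\min\{1,a_i^2/\eta^2\}+x+\ln\lceil8\rho^2/\eta^2\rceil .$$

**Proof** Cover $[0,\rho^2]$ by $m=\lceil8\rho^2/\eta^2\rceil$ intervals of length $\eta^2/8$. Fix one of them, $I$, and an integer $k\ge1$. Put $q=10^4k$ and append $q$ independent examples to $T$. For these $n+q$ points, with $\sigma_i=\sigma(z_i)$, Lemma 2 gives $|\mathcal B|\le e^{3q}$.

Let $\varphi(T)$ be the conditional probability, given $T$, that $\{n+1,\dots,n+q\}\in\mathcal B$. This event is measurable, being semialgebraic in the points for each choice of signs. By exchangeability,
$$\mathbb E\varphi(T)=\binom{n+q}q^{-1}\mathbb E|\mathcal B|\le(e^3q/n)^q .$$
By Markov's inequality, $\varphi(T)\le(e^4q/n)^q$ except with probability $e^{-q}$.

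Any solution on $T$ with $\|w\|^2\in I$ that satisfies (3) has $\Pr_z(D_w>\eta)^q\le\varphi(T)$, and hence $n\Pr_z(D_w>\eta)\le e^410^4k$. Take a union bound over the $m$ intervals and all integers $k\ge x+\ln m$. The total failure probability is at most $e^{-x}$. For each solution, use the smallest such $k$ for which (3) holds. □

**Lemma 4** *Let $0<b\le8\rho$ and $x\ge1$. With probability at least $1-e^{-x}$, every solution on $T$ with $\|w\|\le\rho$ and $\sup_zD_w(z)\le b$ satisfies*
$$\bar S[D_w]\lesssim S[D_w]+\sum_ia_i+b\big(x+\ln(8\rho/b)\big).$$

**Proof** For each $j\ge1$, apply Lemma 3 at level $\eta_j=b2^{-j}$ with $x+j$ in place of $x$. The failure probabilities sum to less than $e^{-x}$. Multiply the $j$th inequality by $\eta_j$ and sum over $j$. For $0\le D\le b$ and $a\ge0$, geometric summation gives
$$D\le\sum_j\eta_j\mathbf 1\{D>\eta_j\},\qquad\sum_j\eta_j\mathbf 1\{D>\eta_j/2\}\le4D,\qquad\sum_j\eta_j\min\{1,a^2/\eta_j^2\}\le4a .$$
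Finally, $\lceil8\rho^2/\eta_j^2\rceil\le4^j(8\rho/b)^2$, so the remaining terms sum to $O(b(x+\ln(8\rho/b)))$. □

### 4.3. Generalization Bound

We compare empirical solutions with their population counterparts. For $s>0$, let $w_s^*$ be the minimizer of $\bar S[h_w]$ over $\|w\|^2\le s$ that has the least norm.

**Lemma 5** *There are numbers $\theta_s\ge0$ and measurable sets $U_s$ of marked examples such that:*

*(i) $r_{w_s^*}\ge0$ on $U_s$ and $r_{w_s^*}\le0$ off $U_s$;*

*(ii) $\bar S[\mathbf 1_{U_s}u]=\theta_sw_s^*$, and $\|w_s^*\|^2=s$ if $\theta_s>0$;*

*(iii) $\bar S[\mathbf 1_{U_s}]=\bar S[h_{w_s^*}]+\theta_s\|w_s^*\|^2$;*

*(iv) $\|w_s^*-w_{s'}^*\|^2\le|s-s'|$.*

**Proof** The Lagrange conditions give $\theta_s\ge0$, equal to zero if the constraint is slack, such that $-\theta_sw_s^*$ is a subgradient of $w\mapsto\bar S[h_w]$ at $w_s^*$. A subgradient of an expectation of 1-Lipschitz convex functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Thus $\theta_sw_s^*=\bar S[\alpha(u)u]$, where $\alpha\in[0,1]$ equals $1$ where $r_{w_s^*}>0$ and $0$ where $r_{w_s^*}<0$. The set $U_s=\{\xi<\alpha(u)\}$ satisfies (i) and (ii). Integrating $1=r_{w_s^*}(u)+\langle w_s^*,u\rangle$ over $U_s$ gives (iii).

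For (iv), let $s<s'$. If $\theta_s=0$, then $w_s^*$ is the global minimizer of least norm, and $w_{s'}^*=w_s^*$. If $\theta_s>0$, the subgradient inequality and $\bar S[h_{w_{s'}^*}]\le\bar S[h_{w_s^*}]$ give $\langle w_s^*,w_{s'}^*-w_s^*\rangle\ge0$. Hence $\|w_{s'}^*-w_s^*\|^2\le\|w_{s'}^*\|^2-\|w_s^*\|^2\le s'-s$. □

The next lemma controls the linear part of the loss around $w_s^*$.

**Lemma 6** *Fix a measurable set $U$ and $x\ge1$, and let $f_\Delta=\mathbf 1_U\langle u,\Delta\rangle$. With probability at least $1-e^{-x}$, all $\Delta\in\mathbb R^d$ satisfy*
$$|\Gamma[f_\Delta]|\lesssim\|\Delta\|\sqrt{\bar S[\mathbf 1_U]}+\sqrt{x\,\bar S[f_\Delta^2]}+x\|\Delta\| .$$

**Proof** We may assume $\Pr(U)>0$. By homogeneity, it suffices to treat the vectors $\Delta$ for which the right side is at most $1$. For these, $|f_\Delta|\le1/x$ and $\bar S[f_\Delta^2]\le1/x$. Moreover, $\mathbb E\sup_\Delta|\Gamma[f_\Delta]|\le\mathbb E\|\Gamma[\mathbf 1_Uu]\|/\sqrt{\bar S[\mathbf 1_U]}\le1$. Apply Theorem 2. □

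We can now bound the gap for all solutions simultaneously.

**Lemma 7** *Let $\rho\ge1$. With probability at least $1-e^{-t}/2$, every solution $(w,a,C)$ on $T$ with $\|w\|\le\rho$ satisfies*
$$\Gamma[h_w]\lesssim\rho^2+C\,S[h_w]+\sqrt{\rho t\,S[h_w]}+\rho t .$$

**Proof** *Step 1: the good event.* For $j\ge0$, let
$$b_j=\rho2^{-j},\qquad G_j=\{b_j^2,2b_j^2,\dots,4^jb_j^2\},\qquad t_j=t+3j+3 .$$
These grids are nested. For $j\ge1$ and $s\in G_j$, let $s^+$ be the least element of $G_{j-1}$ with $s^+\ge s$, and put $g_{j,s}=h_{w_s^*}-h_{w_{s^+}^*}$. For $j=0$ and $s=\rho^2$, put $g_{0,s}=h_{w_s^*}$. By Lemma 5(iv) and $\rho\ge1$, we have $|g_{j,s}|\le2b_j$.

For each $j$ and $s\in G_j$, apply the following with $x=t_j$:

- Theorem 2 to the single function $g_{j,s}$;
- Lemma 6 to the set $U_s$;
- Lemma 4 with $b=6b_j$, taking $\sigma=-1$ on $U_s$ and $\sigma=1$ elsewhere.

Also apply Lemma 4 once with $\sigma\equiv1$, $b=2\rho$ and $x=t_0$. The total failure probability is at most $e^{-t_0}+3\sum_j4^je^{-t_j}\le e^{-t}/2$. The remaining steps are deterministic.

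Fix a solution with $\|w\|\le\rho$, and write
$$\Lambda=\bar S[h_w],\qquad K=\rho^2+C\Lambda,\qquad Z=\sqrt{\rho t\Lambda}+\rho t .$$
We may assume $S[h_w]\le\Lambda$. Then $\sum_ia_i\le K$ by P1. We first show that

$$\Gamma[h_w]\lesssim K+Z. \tag{8}$$

*Step 2: chaining along the population path.* Let $s_j$ be the least element of $G_j$ with $s_j\ge\|w\|^2$, and let $w_j=w_{s_j}^*$. Then $s_{j-1}=s_j^+$. Since $w$ is feasible in the problem defining $w_j$, we have $\bar S[h_{w_j}]\le\Lambda$, and so $\bar S[g_{j,s_j}^2]\le4b_j\Lambda$. Telescoping gives, for every $j$,

$$\Gamma[h_{w_j}]\lesssim\sum_{i\ge0}\big(\sqrt{b_i\Lambda t_i}+b_it_i\big)\lesssim Z. \tag{9}$$

If $\|w-w_j\|\le2b_j$ for all $j$, then $w_j\to w$ and (8) follows. Otherwise, let $j$ be the first index at which this fails. Necessarily $j\ge1$. Put
$$w^*=w_j,\qquad\Delta=w-w^*,\qquad U=U_{s_j},\qquad\theta^*=\theta_{s_j},\qquad\theta=1/C .$$
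Since $\|w-w_{j-1}\|\le4b_j$ and $\|w_{j-1}-w_j\|\le2b_j$,

$$2b_j<\|\Delta\|\le6b_j. \tag{10}$$

*Step 3: linearization.* Let $f=\mathbf 1_U\langle u,\Delta\rangle$, and let $D=D_w$ for the sign function attached to $U$. Then $D=h_w-\mathbf 1_Ur_w$. By Lemma 5(i), $D_{w^*}=0$. Consequently,

$$h_w=h_{w^*}-f+D,\qquad0\le D\le\|\Delta\|\le6b_j. \tag{11}$$

Set $X=S[f]-\bar S[f]$. Summing P2 with $w'=w^*$ gives $\theta\langle w,\Delta\rangle\le S[f]-S[D]$. By Lemma 5(ii), $\bar S[f]=\theta^*\langle w^*,\Delta\rangle$. Hence
$$X\ge S[D]+\langle\theta w-\theta^*w^*,\Delta\rangle=S[D]+\frac{\theta+\theta^*}2\|\Delta\|^2+\frac{\theta-\theta^*}2\big(\|w\|^2-\|w^*\|^2\big).$$

If $\theta^*>0$, then $\|w^*\|^2=s_j$ is within $b_j^2$ of $\|w\|^2$. If $\theta^*=0$, we still have $\|w\|^2-\|w^*\|^2\ge-b_j^2$. In both cases the last term is at least $-(\theta+\theta^*)b_j^2/2$. With (10), we obtain

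$$X\ge S[D]+\frac{\theta+\theta^*}4\|\Delta\|^2. \tag{12}$$

*Step 4: bounding $X$.* Lemma 4, (11) and (12) give

$$\bar S[D]\lesssim X+K+\rho t. \tag{13}$$

By Lemma 5(iii) and (12),
$$\|\Delta\|^2\,\bar S[\mathbf 1_U]\le\frac{4X}{\theta+\theta^*}(\Lambda+\theta^*\rho^2)\le4XK .$$
By (11), $|f|\le h_w+h_{w^*}+D$, so $\bar S[f^2]\le\|\Delta\|(2\Lambda+\bar S[D])$. Also $t_j\|\Delta\|\lesssim\rho t$ by (10). Lemma 6 therefore yields
$$X\lesssim\sqrt{XK}+\sqrt{\rho t\,(\Lambda+X+K+\rho t)}+\rho t .$$
Solving for $X$ gives $X\lesssim K+Z$. By (11), $\Gamma[h_w]\le\Gamma[h_{w^*}]+X+\bar S[D]$. Together with (9) and (13), this proves (8).

*Step 5: replacing $\Lambda$ by the training loss.* Lemma 4 with $\sigma\equiv1$, combined with P1, gives
$$\Lambda\lesssim(1+C)S[h_w]+\rho^2+\rho t .$$
If $C\ge1$, this already proves the lemma, since $\Gamma[h_w]\le\Lambda$. If $C<1$, it gives $\Lambda\lesssim S[h_w]+\rho^2+\rho t$. Substituting this into (8), and using $\sqrt{\rho t\cdot\rho^2}\le\rho t+\rho^2$, completes the proof. □

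For very large penalties, a standard uniform bound is better.

**Lemma 8** *Let $\rho\ge1$. With probability at least $1-e^{-t}/2$, all $w$ with $\|w\|\le\rho$ satisfy*
$$\Gamma[h_w]\lesssim\rho\sqrt n+\sqrt{\rho t\,S[h_w]}+\rho t .$$

**Proof** On this ball, $0\le h_w\le2\rho$. Symmetrization and contraction (Ledoux & Talagrand, 1991), applied to $h_w-1$, give $\mathbb E\sup_w|\Gamma[h_w]|\le4\rho\sqrt n$. For $0\le j\le\lceil\log_2n\rceil$, let $\Lambda_j=2\rho n2^{-j}$. Apply Theorem 2 to the functions with $\bar S[h_w]\le\Lambda_j$, with $\nu=2\rho\Lambda_j$ and $x=t+j+2$. The failure probabilities sum to at most $e^{-t}/2$.

Given $w$, take the largest $j$ whose class contains $h_w$. Then $\Lambda_j\le2\bar S[h_w]+2\rho$. Since $\rho\Lambda_j(j+2)\lesssim\rho^2n$ and $j+2\lesssim\sqrt n$, we get $\Gamma[h_w]\lesssim\rho\sqrt n+\sqrt{\rho t\,\bar S[h_w]}+\rho t$. Substitute $\bar S[h_w]=S[h_w]+\Gamma[h_w]$ and solve for $\Gamma[h_w]$. □

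For an output of SLLC, $S[h_w]=n\epsilon_T$ and $\Gamma[h_w]=n(\epsilon-\epsilon_T)$, while $C\,S[h_w]\le\epsilon_T/(2\lambda)$ by Lemma 1. Lemmas 7 and 8 therefore prove our main theorem.

**Theorem 3** *There is an absolute constant $c$ such that the following holds for every $P$, $n$, $\rho\ge1$ and $t\ge1$. With probability at least $1-e^{-t}$, simultaneously for all $R$, $\beta$, $\gamma$ and $M$, every output of SLLC with $\|w\|\le\rho$ satisfies $\epsilon\le\epsilon_T+c\,\Psi(\epsilon_T,\lambda)$, where $\lambda=\beta\gamma^2/\|\mu\|^2\ge\beta\gamma^2$ and*
$$\Psi(\epsilon_T,\lambda)=\min\Big\{\frac{\rho^2}n+\frac{\epsilon_T}{\lambda n},\ \frac\rho{\sqrt n}\Big\}+\sqrt{\frac{\rho\,\epsilon_T\,t}n}+\frac{\rho\,t}n .$$

To compare with earlier bounds, use (2) and take $\rho=\max\{1,\min\{1,\beta^{-1/2}\}/\gamma\}$.

**Corollary 1** *Let $M=1$, $0<\gamma\le1$ and $\beta>0$. With probability at least $1-e^{-t}$, for all $R$,*
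$$\epsilon-\epsilon_T\lesssim\frac{\min\{1,\beta\}+\epsilon_T}{\beta\gamma^2n}+\sqrt{\frac{\epsilon_T\,t}{\gamma n}}+\frac t{\gamma n}.$$

We draw three consequences. First, up to its constant, Corollary 1 is never worse than (1), and it can be better by a power of $n$. Fix $\gamma$ and $t$, let $\beta=1/n$, and suppose $\epsilon_T=O(1/n)$. Then Theorem 1 and (1) are vacuous, and uniform convergence gives $n^{-1/2}$, whereas Corollary 1 gives $1/n$. It also applies when $R$ has a single element.

Second, the radius can be read from the data. A union bound over powers of two allows $\rho=\max\{1,\|w\|\}$ in Theorem 3, with $t$ replaced in $\Psi$ by $t+2\ln\log_2(8\rho)$.

Third, the guarantee passes without loss to a classifier with one landmark. Some $(x_k,\ell_k)\in R$ has $\ell_k\langle\mu,x_k\rangle\ge\|\mu\|^2$. By Lemma 1, $\langle w,x\rangle=\alpha K_A(x,x_k)$ for a coefficient with $|\alpha|\le1/\gamma$. This classifier has hinge risk exactly $\epsilon$, and so error at most $\epsilon$. This agrees with the one-landmark classifiers that Bellet et al. observed on six of their seven datasets.

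## 5. Tightness

We now show that SLLC attains the bound of Theorem 3 with fixed hyperparameters and $R=T$, the choice of reasonable points used by Bellet et al. The upper limit on $\rho$ below is the one in (2). The condition on $n$ excludes only cases in which $\Psi$ is bounded below by an absolute constant.

**Theorem 4** *Let $32\le\rho\le\min\{M,\beta^{-1/2}\}/\gamma$, $t\ge7$, $n\ge\rho(\rho+t)$ and $\bar\epsilon\in\{0\}\cup[2/n,1]$. There is a distribution in dimension $2n+2$ for which, with probability greater than $e^{-t}$, SLLC with $R=T$ satisfies*
$$\|w\|\le\rho,\qquad\epsilon_T\le\bar\epsilon,\qquad\epsilon-\epsilon_T\gtrsim\Psi(\bar\epsilon,\beta\gamma^2).$$

**Proof** *The distribution.* Let $\omega=\rho/16\ge2$ and $Q=1/(32\beta\gamma^2)\ge8\omega^2$. We choose $\zeta\in\{1,\omega\}$ at the end. Put $k=\lceil n\bar\epsilon/(100\zeta)\rceil$ if $n\bar\epsilon\ge2\zeta$, and $k=0$ otherwise. Then

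$$2\zeta k\le n\bar\epsilon\le100\zeta(k+1),\qquad\zeta k\le n/50. \tag{14}$$

Define
$$y=\frac{\sqrt{kt}+t}{16},\qquad p=\frac{k+y}n\le\frac12,\qquad\eta=\frac18\min\Big\{\frac{\omega^2}n+\frac{Qk}{n^2},\ \frac\omega{\sqrt n}\Big\}\le1 .$$
Let $f,g,e_1,\dots,e_{2n}$ be orthonormal. Draw $u$ from the table below, draw $\ell$ uniformly and independently, and set $x=\ell u$. All these points lie in the unit ball.

| Type | $u$ | Probability |
|---|---|---|
| 1 | $f$ | $(1-p)/3$ |
| 2 | $g/\omega$ | $(1-p)/3$ |
| 3 | $(1-\eta)g/\omega+e_j/2$, with $j$ uniform | $(1-p)/3$ |
| 4 | $-\zeta g/\omega$ | $p$ |

*The event.* Let $N_1,\dots,N_4$ count the four types in $T$, and let
$$E=\{k/2\le N_4\le k,\ \ N_1\ge n/4,\ \ N_2\ge n/4\}.$$
For $1\le j<n$, we have $\binom nj\ge e^{nH(j/n)}/\sqrt{8j}$ (Cover & Thomas, 2006, Lemma 17.5.1). Bounding relative entropy by the $\chi^2$-divergence then gives
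$$\Pr(N_4=j)\ge\frac1{\sqrt{8j}}\exp\Big(-\frac{(np-j)^2}{np(1-p)}\Big).$$
If $k\ge1$, the interval $(k-\sqrt k/2,k]$ contains at least $\sqrt k/2$ integers. For each of them, the fraction in the exponent is at most $(4y^2+k)/(k+y)\le1+t/2$. Thus $\Pr(k/2\le N_4\le k)\ge e^{-t/2}/16$. For $k=0$ the same bound follows from $(1-p)^n\ge e^{-2y}$.

Given $N_4\le n/50$, both $N_1$ and $N_2$ are binomial with mean at least $0.32n$ and variance at most $2n/9$. Since $n\ge1024$, Chebyshev's inequality shows that both are at least $n/4$ with probability at least $1/2$. Hence $\Pr(E)\ge e^{-t/2}/32>e^{-t}$.

*The output on $E$.* We have $\|\mu\|\ge N_1/n\ge1/4$, so the penalty $C=1/(2\lambda n)$ is at least $Q/n$. Let $J$ be the set of indices $j$ that occur in examples of type 3, so that $|J|\le n$. We claim that the learned predictor is

$$w=f+\omega g+2\eta\sum_{j\in J}e_j. \tag{15}$$

All training points of types 1, 2 and 3 have $r_w=0$, and those of type 4 have $r_w=1+\zeta$. Give each point of type 4 the multiplier $C$. Spread a total of $1$ evenly over type 1, a total of $4\eta$ over the copies of each point of type 3, and a total of
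$$W=\omega^2+C\zeta N_4-4\eta(1-\eta)|J|$$
over type 2. Then $\sum_ia_iu_i=w$. These multipliers lie in $[0,C]$, because
$$CN_1\ge\frac Q4\ge1,\qquad4\eta\le\frac12\Big(\frac Q{8n}+\frac Q{50n}\Big)\le C,$$
$$W\ge\omega^2+\frac{Qk}{2n}-4\eta n\ge0,\qquad W\le\frac{Cn}8+\frac{Cn}{50}\le CN_2 .$$
So $w$ is the unique minimizer of the unconstrained problem in the proof of Lemma 1. Moreover, $\|w\|^2\le1+\omega^2+4\eta^2n\le4\omega^2$. Hence $\|w\|\le\rho/8$ and $\gamma\|w\|/\|\mu\|\le\gamma\rho/2\le M$. The constraint is satisfied, which proves the claim.

*The gap.* By (14), $\epsilon_T=(1+\zeta)N_4/n\le\bar\epsilon$. At least half of the points of type 3 are unseen, and each has loss $\eta$. Therefore
$$\epsilon-\epsilon_T\ge\frac\eta{12}+\frac{\zeta y}n .$$
If $\zeta=1$, then $k\ge n\bar\epsilon/100$, and $\eta$ is at least a constant times the minimum in $\Psi(\bar\epsilon,\beta\gamma^2)$. If $\zeta=\omega$, then (14) gives $\zeta y\gtrsim\sqrt{\rho n\bar\epsilon t}+\rho t$, which covers the other two terms. One of the two choices gives the result. □

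The same construction shows why uniform convergence over the ball cannot prove Theorem 3. With $p=0$ and $\eta=\omega/(8\sqrt n)$, the vector (15) has norm at most $\rho$, zero training loss, and true loss of order $\rho/\sqrt n$.

## 6. Conclusion

We have bounded the generalization gap of SLLC uniformly over reasonable points and hyperparameters, and shown that the bound is tight jointly in the sample size, confidence, regularization, predictor norm and training loss. Lemma 7 applies equally to the soft-margin SVM without offset, at all values of its penalty at once.

The improvement concerns orders of magnitude. The absolute constant produced by our proof is large, so the earlier explicit bounds may be numerically smaller at moderate sample sizes. Finding the sharp constant remains open, as does the extension to regularizers for which the learned matrix need not have rank one.
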